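# THE SPECTRUM OF A GROWTH TRANSFORMATION WITHOUT HOMOGENEITY

Claude

*Autonomous unpublished manuscript*

Passman proved that the Jacobian $J$ of the Baum–Eagon transformation $T$ has real nonnegative eigenvalues when the polynomial $P$ to be maximized has positive coefficients and is homogeneous in each row of variables. Here the homogeneity assumption is removed. For every polynomial with positive coefficients which involves all the variables, and at every interior point, the numbers $2|\operatorname{Im}\sqrt\lambda\,|$ formed from the eigenvalues $\lambda$ of $J$ are weakly majorized by explicit numbers $\sigma_j$. These depend on the covariance of the row degrees and on the step taken by $T$, and they vanish in Passman's case. Conversely, every self-conjugate list of nonzero eigenvalues which satisfies the inequalities strictly, for prescribed positive $\sigma_j$, occurs. We also determine all spaces $V$ such that every polynomial whose exponent differences span $V$ yields nonnegative eigenvalues. The same is done for real eigenvalues and for a positive determinant.

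The transformation comes from [2], and the closest earlier work is Passman's paper [11], whose Theorem 2, Corollary 3, Theorem 6 and Corollary 7 are extended below. At fixed points, reality and nonnegativity of the eigenvalues are known without homogeneity, from the missing information formula of Dempster, Laird and Rubin [4]; see [12] for a recent account. Away from fixed points, examples in [11] and [10] show that $\det J$ can be negative and that $T$ can fail to be injective. It is also shown in [10] that a damped version of $T$ is a diffeomorphism when the step size is small. We know of no earlier description of the possible spectra in the inhomogeneous case.

## 1. Notation.

The indices of the variables $x_1,\dots,x_m$ are divided into rows $R_1,\dots,R_k$, each with at least two elements. Let $f(i)$ be the row containing $i$, and put $n=m-k$. For $\alpha\in\mathbb R^m$, let $\alpha^{(r)}$ be obtained by replacing the entries outside $R_r$ by zero, and let $d_r(\alpha)=\sum_{i\in R_r}\alpha_i$. Put

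$$D=\{x: \text{all } x_i>0,\ \text{all } d_r(x)=1\},\qquad U=\{v:\text{all } d_r(v)=0\}.$$

Let $P$ be a positive $C^2$ function near $D$ with positive first partial derivatives. At $x\in D$ set

$$\mu_i=\frac{x_i}{P}\frac{\partial P}{\partial x_i},\qquad w_r=d_r(\mu),\qquad X=\operatorname{diag}(x_i),\qquad W=\operatorname{diag}(w_{f(i)}).$$

The transformation $T:D\to D$ is given by $y=T(x)=W^{-1}\mu$. Its derivative $J$ at $x$ is an operator on the $n$-dimensional space $U$. Dropping one coordinate from each row turns $J$ into the matrix studied in [11].

For $z$ in the closure $\overline D$, define the projection $\Pi_z:\mathbb R^m\to U$ by

$$\Pi_z\alpha=\alpha-\sum_r d_r(\alpha)z^{(r)}.$$

The matrix $C=[x_j\,\partial\mu_i/\partial x_j]$ is the Hessian of $\log P$ in the variables $\log x_i$, so it is symmetric. The derivative of $\mu$ in the direction $v$ is $CX^{-1}v$, and the quotient rule gives

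$$Jv=W^{-1}\Pi_yCX^{-1}v\qquad(v\in U).\tag{1.1}$$

We give $U$ the weighted Fisher inner product

$$\langle u,v\rangle=\sum_i w_{f(i)}u_iv_i/x_i .\tag{1.2}$$

Its Gram matrix is the inverse of the matrix $N$ of [11]. Since the row sums of $v\in U$ vanish,

$$\langle W^{-1}\Pi_x\alpha,\,v\rangle=\alpha^TX^{-1}v\qquad(\alpha\in\mathbb R^m,\ v\in U).\tag{1.3}$$

Finally, the step taken by $T$ in row $r$ and its chi-square length are

$$\delta_r=(y-x)^{(r)},\qquad \chi_r=\Big(\sum_{i\in R_r}\frac{(y_i-x_i)^2}{x_i}\Big)^{1/2}.$$

The $\delta_r$ are mutually orthogonal, $\langle\delta_r,\delta_r\rangle=w_r\chi_r^2$, and

$$W^{-1}(\Pi_x-\Pi_y)\alpha=\sum_r \frac{d_r(\alpha)}{w_r}\,\delta_r .\tag{1.4}$$

## 2. Arbitrary functions.

For a square complex matrix $H$, write $\operatorname{Im}H=(H-H^*)/2i$. The following lemma is due to Fan [5].

**LEMMA 1.** *The sum of the imaginary parts of any $l$ eigenvalues of $H$ is at most the sum of the $l$ largest eigenvalues of $\operatorname{Im}H$.*

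*Proof.* In a suitable orthonormal basis, $H$ is triangular with the chosen eigenvalues first on the diagonal. Their imaginary parts are then the first $l$ diagonal entries of $\operatorname{Im}H$. The sum of the $l$ largest eigenvalues of a Hermitian matrix is the maximum of its first $l$ diagonal entries' sum over all orthonormal bases. ∎

Let $g_r\in U$ be the gradient of $\log w_r$ on $D$ with respect to (1.2).

**THEOREM 2.** *The operator $J+\sum_r\delta_r\langle g_r,\cdot\,\rangle$ is self-adjoint, and the eigenvalues $\lambda_1,\dots,\lambda_n$ of $J$ satisfy*

$$\sum_j|\operatorname{Im}\lambda_j|\le\sum_r\big(\langle\delta_r,\delta_r\rangle\langle g_r,g_r\rangle-\langle\delta_r,g_r\rangle^2\big)^{1/2}.\tag{2.1}$$

*Proof.* We have $\langle g_r,v\rangle=d_r(CX^{-1}v)/w_r$. By (1.1) and (1.4), the operator in question is $W^{-1}\Pi_xCX^{-1}$. By (1.3) its bilinear form is $u^TX^{-1}CX^{-1}v$, which is symmetric.

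In an orthonormal basis, therefore, $\operatorname{Im}J=-\sum_r\operatorname{Im}(\delta_rg_r^T)$. Let $s_r$ be the $r$th term on the right of (2.1). The matrix $\operatorname{Im}(\delta_rg_r^T)$ vanishes if $s_r=0$, and otherwise has exactly two nonzero eigenvalues $\pm s_r/2$. By the maximum principle used in Lemma 1, the sum of the $l$ largest eigenvalues of $\operatorname{Im}J$ is at most $\frac12\sum s_r$ for every $l$. Apply Lemma 1 to the eigenvalues of $J$ in the upper half plane. Since $J$ is real, doubling gives (2.1). ∎

If $P$ is row homogeneous, Euler's formula makes each $w_r$ constant. Then $J$ is self-adjoint, which recovers the symmetry of $JN$ in Theorem 2 of [11], and with it Corollary 3 of [11].

## 3. Polynomials.

From now on $P=\sum_a e_ax^a$ is a polynomial with positive coefficients in which every variable occurs. As in [11], $V(P)$ is the real span of the differences of its exponent vectors.

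Fix $x\in D$, and regard $a$ as a random vector with probabilities $p_a=e_ax^a/P(x)$. Differentiation shows that $a$ has mean $\mu$ and covariance matrix $C$. In particular, $C$ is positive semidefinite with range $V(P)$, and $w_r$ is the mean of the row degree $d_r(a)$. Define the $k\times k$ positive semidefinite matrix

$$S=\left[\frac{\chi_r\chi_s}{\sqrt{w_rw_s}}\operatorname{Cov}\big(d_r(a),d_s(a)\big)\right].\tag{3.1}$$

Let $\sigma_1\ge\dots\ge\sigma_k\ge0$ be the square roots of its eigenvalues, and put $\sigma_j=0$ for $j>k$. For a complex number $\lambda$, put

$$h(\lambda)=|\operatorname{Im}\sqrt\lambda\,|=\Big(\frac{|\lambda|-\operatorname{Re}\lambda}{2}\Big)^{1/2}.$$

Thus $h(\lambda)=0$ exactly when $\lambda$ is real and nonnegative.

**THEOREM 3.** *Number the eigenvalues of $J$ so that $h(\lambda_1)\ge\dots\ge h(\lambda_n)$. Then*

$$\sum_{j=1}^l h(\lambda_j)\le\frac12\sum_{j=1}^l\sigma_j\qquad\text{for } l=1,\dots,n.\tag{3.2}$$

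*Proof.* Introduce the random vectors and variables

$$\xi=W^{-1}\Pi_x(a-\mu),\qquad \eta=W^{-1}\Pi_y(a-\mu),\qquad \zeta_r=\frac{\chi_r\,d_r(a-\mu)}{\sqrt{w_r}}.$$

Then $S$ is the covariance matrix of $\zeta=(\zeta_1,\dots,\zeta_k)$. By (1.1) and (1.3),

$$Jv=E\big[\eta\,\langle\xi,v\rangle\big].$$

Choose an orthonormal basis of $U$ whose $r$th vector is $\delta_r/(\chi_r\sqrt{w_r})$ for each $r\le k$ with $\chi_r\ne0$. In this basis, (1.4) and the last formula become

$$\xi-\eta=(\zeta_1,\dots,\zeta_k,0,\dots,0)^T,\qquad J=E[\eta\,\xi^T].\tag{3.3}$$

Let $A$ and $B$ be the matrices with rows $\sqrt{p_a}\,\xi(a)^T$ and $\sqrt{p_a}\,\eta(a)^T$. Add zero rows if necessary, so that both have $\nu\ge n$ rows. Then

$$J=B^TA,\qquad (A-B)^T(A-B)=S\oplus0.\tag{3.4}$$

Now consider

$$H=\begin{bmatrix}0&B^T\\A&0\end{bmatrix},\qquad \operatorname{Im}H=\frac1{2i}\begin{bmatrix}0&-(A-B)^T\\A-B&0\end{bmatrix}.$$

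Since $\det(tI-H)=t^{\nu-n}\det(t^2I-J)$, the eigenvalues of $H$ are the numbers $\pm\sqrt{\lambda_j}$ together with $\nu-n$ zeros. By (3.4), those of $\operatorname{Im}H$ are $\pm\sigma_1/2,\dots,\pm\sigma_n/2$ together with $\nu-n$ zeros. For each $j\le l$, choose a square root of $\lambda_j$ with imaginary part $h(\lambda_j)$. Lemma 1 then gives (3.2). ∎

**COROLLARY 4.** *Every eigenvalue of $J$ lies in the parabolic region $|\lambda|-\operatorname{Re}\lambda\le\sigma_1^2/2$. Suppose that, for each row, either $P$ is homogeneous in that row or $T(x)$ agrees with $x$ in that row. Then $J$ is self-adjoint and positive semidefinite at $x$.*

*Proof.* The first assertion is the case $l=1$ of (3.2). Under the second hypothesis $S=0$, so (3.4) gives $J=A^TA$. ∎

This contains both Corollary 7 of [11] and the fixed point case. The next bound involves only the degrees and the step.

**COROLLARY 5.** *Let $P$ be a product of one or more polynomials with positive coefficients, which need not individually involve every variable. Suppose that*

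$$\big|\sqrt{d_r(a)}-\sqrt{d_r(b)}\,\big|\le\kappa_r$$

*whenever $a$ and $b$ are exponents of the same factor. Then at every point of $D$*

$$\sum_{j=1}^n|\operatorname{Im}\sqrt{\lambda_j}\,|\le\frac12\sum_{r=1}^k\kappa_r\chi_r.\tag{3.5}$$

*Proof.* Let $d$ be a random variable with mean $w$ and values in $[b,c]$, where $b\ge0$. From $E[(c-d)(d-b)]\ge0$ we get the familiar bound (see [3])

$$\operatorname{Var}d\le(c-w)(w-b)=(\sqrt c-\sqrt b)^2w-(w-\sqrt{bc})^2.\tag{3.6}$$

The random exponent of $P$ is distributed as a sum of independent random exponents of the factors, so means and variances add. Hence $\operatorname{Var}d_r(a)\le\kappa_r^2w_r$, that is, $S_{rr}\le\kappa_r^2\chi_r^2$. Since $S_{rr}=\sum_s\big((S^{1/2})_{rs}\big)^2$, we have

$$\sum_j\sigma_j=\operatorname{tr}S^{1/2}\le\sum_r\sqrt{S_{rr}}\le\sum_r\kappa_r\chi_r.$$

Now take $l=n$ in (3.2). ∎

For example, let $P$ be the likelihood of independent, incompletely observed samples from a discrete Bayesian network with untied probability tables. Each factor has degree $0$ or $1$ in each row. So (3.5) holds for the EM map with $\kappa_r=1$, whatever the sample size.

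## 4. The converse.

We now show that (3.2) determines the closure of the set of possible spectra. Observe that any finitely supported distribution $(p_a)$ on positive integer vectors arises from a polynomial at a prescribed point $x\in D$: take $e_a=p_ax^{-a}$.

**LEMMA 6.** *Let $y\in D$ and let $\Gamma$ be a positive definite $m\times m$ matrix. For all large $t$ there is a finitely supported distribution on positive integer vectors with mean $ty$ and covariance $t\Gamma$.*

*Proof.* Let $\varepsilon$ be uniform on $\{\pm1\}^m$, and put

$$\rho=ty+(t\Gamma-\tfrac14I)^{1/2}\varepsilon.$$

Given $\rho$, round its coordinates independently as follows. Write $\rho_i=j+s$ with $j$ an integer and $|s|\le\frac12$. Let $a_i$ equal $j-1$, $j$ or $j+1$ with the quadratic spline weights

$$\tfrac12(\tfrac12-s)^2,\qquad \tfrac34-s^2,\qquad \tfrac12(\tfrac12+s)^2.$$

The conditional mean of $a$ is $\rho$, and its conditional covariance is $\frac14I$. Thus $a$ has the required moments. All its values are $ty+O(\sqrt t)$, so they are positive for large $t$. ∎

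Call a list of complex numbers *self-conjugate* if conjugation permutes it. We use Horn's theorem [6]: if two nonincreasing real $n$-tuples have equal sums, and every partial sum of the first is at most the corresponding partial sum of the second, then some real symmetric matrix has the first as its diagonal and the second as its eigenvalues. The triangular construction below adapts the converse of Fan's lemma due to Amir-Moéz and Horn [1] and Mirsky [7].

**LEMMA 7.** *Let $\lambda_1,\dots,\lambda_n$ be a self-conjugate list of nonzero numbers with $h(\lambda_j)$ nonincreasing. Let $\tau_1\ge\dots\ge\tau_n\ge0$ satisfy $\sum_{j\le l}h(\lambda_j)\le\sum_{j\le l}\tau_j$ for all $l$, with equality for $l=n$. Then there are real $n\times n$ matrices $A_0,B_0$ such that $A_0-B_0=2\operatorname{diag}(\tau_j)$ and $B_0^TA_0$ has eigenvalues $\lambda_1,\dots,\lambda_n$. In particular, $A_0$ is invertible.*

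*Proof.* Arrange the list so that nonreal conjugates are adjacent and the positive numbers come last. Choose a real symmetric matrix $G$ with diagonal entries $h(\lambda_j)$ and eigenvalues $\tau_j$. Since $G$ is positive semidefinite, its rows belonging to positive $\lambda_j$ vanish. So $G=G_1\oplus0$, where $G_1$ belongs to the remaining $\lambda_j$.

We construct a real block upper triangular matrix $L$ with $L+L^T=2G_1$. Above the diagonal blocks, use the entries of $2G_1$. For a negative $\lambda_j$, use the $1\times1$ block $h(\lambda_j)$. A nonreal conjugate pair can be written as $-(h\pm i\gamma)^2$, where $h=h(\lambda_j)$ and $\gamma$ is real. If $g$ is the off-diagonal entry of the corresponding block of $G_1$, use

$$\begin{bmatrix}h&g+\sqrt{g^2+\gamma^2}\\ g-\sqrt{g^2+\gamma^2}&h\end{bmatrix},$$

whose eigenvalues are $h\pm i\gamma$. Then the eigenvalues of $-L^2$ are the negative and the nonreal $\lambda_j$.

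Let $\Delta$ be the diagonal matrix of square roots of the positive $\lambda_j$, and put

$$A_0=L\oplus\Delta,\qquad B_0=(-L^T)\oplus\Delta.$$

Then $B_0^TA_0=(-L^2)\oplus\Delta^2$ and $A_0-B_0=2G$. Finally, conjugate both matrices by an orthogonal matrix which diagonalizes $G$. ∎

**THEOREM 8.** *Let $x,y\in D$ differ in every row. Let $\sigma_1\ge\dots\ge\sigma_k>0$, and put $\sigma_j=0$ for $j>k$. Let $\lambda_1,\dots,\lambda_n$ be a self-conjugate list of nonzero numbers, with $h(\lambda_j)$ nonincreasing, which satisfies all the inequalities (3.2) strictly. Then there is a polynomial $P$ such that $T(x)=y$, the matrix $S$ at $x$ has eigenvalues $\sigma_1^2,\dots,\sigma_k^2$, and $J$ at $x$ has eigenvalues $\lambda_1,\dots,\lambda_n$.*

*Proof.* Choose $0<\theta<1$ so that (3.2) holds with $\theta\sigma_j$ in place of $\sigma_j$. Define $\tau_1,\dots,\tau_n$ by

$$\sum_{j\le l}\tau_j=\min\Big(\sum_{j\le n}h(\lambda_j),\ \frac\theta2\sum_{j\le l}\sigma_j\Big).$$

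The right side is nondecreasing and concave in $l$, so the $\tau_j$ satisfy the hypotheses of Lemma 7. Moreover $2\tau_r<\sigma_r$ for $r\le k$, and $\tau_j=0$ for $j>k$. Let $A_0,B_0$ be given by that lemma.

Take a random vector $(g,g')\in\mathbb R^n\times\mathbb R^k$ with mean zero and identity covariance. Put

$$\xi'=A_0^Tg,\qquad \zeta'_r=2\tau_rg_r+(\sigma_r^2-4\tau_r^2)^{1/2}g'_r,\qquad \eta'=\xi'-(\zeta'_1,\dots,\zeta'_k,0,\dots,0)^T.$$

The map $(g,g')\mapsto(\xi',\zeta')$ is invertible, so the covariance matrix $\Sigma$ of $(\xi',\zeta')$ is positive definite. Since $\eta'-B_0^Tg$ is a linear function of $g'$,

$$E[\eta'\xi'^T]=B_0^TA_0,\qquad \operatorname{Cov}\zeta'=\operatorname{diag}(\sigma_1^2,\dots,\sigma_k^2).\tag{4.1}$$

It remains to obtain these moments from a polynomial. The quantities $\delta_r$ and $\chi_r$ depend only on $x$ and $y$. Let $u_1,\dots,u_n$ be a basis of $U$ which is orthonormal for the form $u^TX^{-1}v$ and has $u_r=\delta_r/\chi_r$ for $r\le k$. Define $\Lambda:\mathbb R^m\to\mathbb R^m$ by

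$$\Lambda\alpha=\big(\alpha^TX^{-1}u_1,\dots,\alpha^TX^{-1}u_n,\ \chi_1d_1(\alpha),\dots,\chi_kd_k(\alpha)\big).$$

If $\Lambda\alpha=0$, then $\alpha$ lies in $U$ and is orthogonal to every $u_j$. Hence $\Lambda$ is invertible.

Apply Lemma 6 with $\Gamma=\Lambda^{-1}\Sigma(\Lambda^{-1})^T$, and let $P$ induce the resulting distribution at $x$. Then $\mu=ty$, so $W=tI$ and $T(x)=y$. The vectors $u_j/\sqrt t$ form a basis of the kind used in (3.3). By (1.3), in this basis

$$(\xi,\zeta)=\Lambda(a-\mu)/\sqrt t,$$

which has covariance $\Sigma$. Comparing (3.3) with (4.1) gives $J=B_0^TA_0$ and $S=\operatorname{diag}(\sigma_r^2)$. ∎

Any self-conjugate list and any $\sigma_1\ge\dots\ge\sigma_k\ge0$ satisfying (3.2) can be approximated by data as in Theorem 8. Indeed, increase $\sigma_1,\dots,\sigma_k$ slightly and replace zero eigenvalues by small positive ones. Thus (3.2) and self-conjugacy describe exactly the closure of the set of pairs $(\lambda,\sigma)$ which occur, for every choice of row sizes. We do not claim that every boundary point is attained.

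## 5. Exponent spaces.

Row homogeneity is a property of $V(P)$, namely $V(P)\subseteq U$. In this section we find all spaces for which the conclusions of [11] persist. The criteria concern the whole class of polynomials with a given space; an individual polynomial may behave better.

Fix a subspace $V\subseteq\mathbb R^m$ spanned by integer vectors. Call row $r$ *homogeneous* if $d_r$ vanishes on $V$. Call it *linear* if $\{\alpha^{(r)}:\alpha\in V\}$ is a line spanned by a vector $q$ with $d_r(q)=1$. In that case $\alpha^{(r)}=d_r(\alpha)q$ on $V$, and we call $q$ the *direction* of the row.

**LEMMA 9.** *Let $x,y\in D$ and $w_1,\dots,w_k>0$ be arbitrary, and let $F$ be a matrix with columns $\phi_1,\dots,\phi_s\in V$. Then the operator*

$$K=W^{-1}\Pi_yFF^TX^{-1}\tag{5.1}$$

*on $U$ is a limit of positive multiples of Jacobians of polynomials with $V(P)=V$.*

*Proof.* By appending small columns and perturbing, we may assume that the $\phi_j$ are rational and span $V$, and that $Wy$ is rational. Multiplying $F$ or $W$ by a positive integer only rescales $K$. So we may assume that all the vectors $Wy\pm\phi_j$ have positive integer entries. Give each of these $2s$ vectors weight $1/(2s)$. This distribution has mean $Wy$ and covariance $FF^T/s$. The polynomial inducing it at $x$ has $V(P)=V$ and, by (1.1), $J=K/s$. ∎

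For $t\in[0,\infty)^m$ and $y\in\overline D$, define a bilinear form on $V$ by

$$\beta(\alpha,\alpha')=\sum_it_i\,\alpha_i\big(\alpha'_i-y_i\,d_{f(i)}(\alpha')\big).\tag{5.2}$$

Interchanging the factors $W^{-1}\Pi_yF$ and $F^TX^{-1}$ in (5.1) shows that $K$ has the same nonzero eigenvalues as $[\beta(\phi_j,\phi_l)]$, where $t_i=1/(w_{f(i)}x_i)$. Every positive $t$ arises in this way, with $w_r=\sum_{i\in R_r}1/t_i$. Lemma 9 and continuity now give the following fact, where $\Omega$ is either $\mathbb R$ or $[0,\infty)$.

(5.3) *If all Jacobians of polynomials with $V(P)=V$ have their eigenvalues in $\Omega$, then so does $[\beta(\phi_j,\phi_l)]$, for all $t\ge0$, $y\in\overline D$ and $\phi_1,\dots,\phi_s\in V$.*

**THEOREM 10.** *The following are equivalent.*

(i) *For every $P$ with $V(P)=V$, the eigenvalues of $J$ are real and nonnegative throughout $D$.*

(ii) *Each row is either homogeneous, or linear with a direction having no entry in the open interval $(0,1)$.*

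*When these hold, $J$ is diagonalizable and has rank $\dim V$.*

*Proof.* Assume (i), and let $i\in R_r$. Apply (5.3) with $s=1$, $y_i=1$, and $t$ the $i$th unit vector. This gives $\alpha_i(\alpha_i-d_r(\alpha))\ge0$ on $V$. Suppose that row $r$ is not homogeneous. On the affine space $\{\alpha\in V:d_r(\alpha)=1\}$, the affine function $\alpha_i$ omits the interval $(0,1)$. It is therefore a constant $q_i\notin(0,1)$. This affine space spans $V$, so (ii) follows.

Assume (ii), and fix $P$ and $x$. The space $U$ is the orthogonal sum of its subspaces $U_r$ supported in the separate rows. For a homogeneous row, let $M_r$ be the identity on $U_r$. For a linear row, put $u=q-x^{(r)}$ and $v=q-y^{(r)}$. These lie in $U_r$, and

$$\langle u,v\rangle=w_r\sum_{i\in R_r}\frac{(q_i-x_i)(q_i-y_i)}{x_i}>0,$$

because $x_i,y_i\in(0,1)$ and $q_i\notin(0,1)$. As in the BFGS update of numerical optimization, define

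$$M_r=I-\frac{u\langle u,\cdot\,\rangle}{\langle u,u\rangle}+\frac{v\langle v,\cdot\,\rangle}{\langle u,v\rangle}.$$

This operator is self-adjoint and sends $u$ to $v$. Its quadratic form is nonnegative, and can vanish only at a multiple of $u$ which is orthogonal to $v$. Hence $M_r$ is positive definite.

Let $M=\bigoplus M_r$. Then $\Pi_y=M\Pi_x$ on $V$, and $M$ commutes with $W$. Thus $\eta=M\xi$ and $J=MA^TA$. This is similar to the positive semidefinite matrix $M^{1/2}A^TAM^{1/2}$, and its rank is $\dim\Pi_xV$. Finally, for $\alpha\in V$, the $r$th part of $\Pi_x\alpha$ is $\alpha^{(r)}$ in a homogeneous row and $d_r(\alpha)u$ in a linear row. So $\Pi_x$ is injective on $V$. ∎

When all rows are homogeneous, $M=I$ and we recover Theorem 6 of [11].

**THEOREM 11.** *The eigenvalues of $J$ are real throughout $D$ for every $P$ with $V(P)=V$ if and only if one of the following holds.*

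(i) *Each row is homogeneous or linear.*

(ii) *Some row has two elements, and $V$ is the plane of all vectors supported in that row.*

*Proof.* In case (i), a homogeneous row contributes $\sum_{i\in R_r} t_i\alpha_i\alpha_i'$ to (5.2), and a linear row contributes a multiple of $d_r(\alpha)d_r(\alpha')$. So $\beta$ is symmetric. Since $C=FF^T$ for some $F$ with columns in $V$, the eigenvalues of $J$ are real. In case (ii), (1.1) shows that the real operator $J$ has rank at most one, with the same conclusion.

Now suppose that (i) and (ii) both fail. For some row $r$, the form $d_r$ is nonzero on $V$ and the projection of $V$ to that row has dimension at least two. We claim that there are indices $i\in R_r$ and $j$, with $\{i,j\}\ne R_r$, such that each of the pairs of linear forms $(\alpha_i,d_r)$ and $(\alpha_i,\alpha_j)$ is independent on $V$.

If $|R_r|\ge3$, choose $i\in R_r$ with $\alpha_i$ not a multiple of $d_r$, and then $j\in R_r$ with $\alpha_j$ not a multiple of $\alpha_i$. If $|R_r|=2$, the two coordinates of the row are independent of each other, and each is independent of $d_r$. Since (ii) fails, some $\alpha_j$ with $j\notin R_r$ is nonzero on $V$. It is independent of at least one of those two coordinates, which proves the claim.

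Choose a plane in $V$ on which both pairs remain independent. Give it the basis $\phi,\phi'$ dual to $\alpha_i,\alpha_j$. Then $d_r(\phi')\ne0$. Take $t_i=t_j=1$ and all other entries of $t$ zero. Since $\{i,j\}\ne R_r$, we can choose $y\in\overline D$ with $y_i=\varepsilon$ and $y_j=0$. The matrix of $\beta$ on the plane is

$$\begin{bmatrix}1-\varepsilon d_r(\phi)&-\varepsilon d_r(\phi')\\0&1\end{bmatrix}.$$

For small $\varepsilon>0$, its symmetric part is positive definite and its skew part is nonzero. In a basis orthonormal for the symmetric part, $\beta$ has matrix $\begin{bmatrix}1&c\\-c&1\end{bmatrix}$ with $c\ne0$. This has nonreal eigenvalues, so by (5.3) some Jacobian does too. ∎

Passman [11] records Baum's result that $\det J>0$ for row homogeneous $P$ with $\dim V(P)=n$. The next theorem gives its exact range. Its injectivity argument follows the pattern of Birch's theorem and the sign vector extensions in [8] and [9].

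**THEOREM 12.** *The following are equivalent.*

(i) *For every $P$ with $V(P)=V$, we have $\det J>0$ throughout $D$.*

(ii) *$\dim V=n$, and $V$ contains no nonzero vector whose entries within each row are all positive, all negative or all zero.*

*When these hold, $T$ is a diffeomorphism of $D$ onto an open subset of $D$.*

*Proof.* The kernel of $\Pi_z$ is spanned by $z^{(1)},\dots,z^{(k)}$. So (ii) says that $\Pi_z:V\to U$ is an isomorphism for every $z\in D$. For a matrix $F$ with $n$ columns in $V$, let $\omega_z(F)$ be the determinant of the columns of $\Pi_zF$ in a fixed basis of $U$. By (1.3), the operator (5.1) is

$$K=\sum_jW^{-1}\Pi_y\phi_j\,\langle W^{-1}\Pi_x\phi_j,\cdot\,\rangle .$$

Hence $\det K$ is a positive multiple of $\omega_x(F)\,\omega_y(F)$.

Assume (ii), and write $C=FF^T$, where the columns of $F$ form a basis of $V$. The function $z\mapsto\omega_z(F)$ does not vanish on the connected set $D$. Therefore $\det J>0$.

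Assume (i). Polynomials with $V(P)=V$ exist by the proof of Lemma 9, so (3.4) shows that $\Pi_xV=U$ for every $x\in D$. It remains to exclude $\dim V>n$. Choose $x,y\in D$ differing in every row, so that $\ker\Pi_x\cap\ker\Pi_y=0$. By Lemma 9, $\omega_x(F)\omega_y(F)\ge0$ for all $F$. Both factors are nonzero polynomials in $F$, so we can fix $F$ where neither vanishes. If $\dim V>n$, take a nonzero $\alpha\in V\cap\ker\Pi_x$. Then $\Pi_y\alpha$ has a nonzero coordinate, say the $j$th, in the basis $\Pi_y\phi_1,\dots,\Pi_y\phi_n$. Adding a suitable multiple of $\alpha$ to $\phi_j$ reverses the sign of $\omega_y(F)$ and leaves $\omega_x(F)$ unchanged. This contradiction proves (ii).

For the last assertion it suffices to prove injectivity. Let $T(x)=T(x')=y$. Then $\mu(x)-\mu(x')$ lies in $V\cap\ker\Pi_y$, so it is zero. Put $\ell=\log x-\log x'$, coordinatewise. Integration along the segment from $\log x'$ to $\log x$ gives

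$$0=\ell^T\big(\mu(x)-\mu(x')\big)=\int_0^1\ell^TC\ell\,ds.$$

Throughout the positive orthant, $C$ is positive semidefinite with range $V$. Hence $\ell$ is orthogonal to $V$ in the standard inner product.

Write $x_i-x_i'=c_i\ell_i$ with $c_i>0$, and normalize $c$ in each row to obtain $z\in D$. Since $d_r(x-x')=0$, the vector $\ell$ is also orthogonal to each $z^{(r)}$. But $V+\ker\Pi_z=\mathbb R^m$, so $\ell=0$. ∎

## 6. Examples.

We first show that (3.5) can be an equality. Take one row with two variables, and integers $1\le b\le c-2$. Put

$$s=\Big\lceil\frac{c-b}2\Big\rceil,\qquad \theta=\frac{s}{c-b},\qquad w=\sqrt{bc},\qquad P=e\,x_1^b+x_1^{b+s}x_2^{c-b-s}.$$

Since $\frac12\le\theta<1$, there is a point $x\in D$ with $x_1=\theta-(1-\theta)b/w$. Choose $e>0$ so that the mean degree at $x$ is $w$.

With $q=(\theta,1-\theta)$, the exponent of degree $d$ is $(b,0)+(d-b)q$. Thus $y_1=\theta+(1-\theta)b/w$, so $q-y=-(q-x)$ and $\eta=-\xi$. Equality holds in (3.6), and (3.3) gives

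$$J=-\tfrac14S=-\tfrac14(\sqrt c-\sqrt b)^2\chi_1^2<0.$$

This is equality in (3.5). For $b=1$ and $c=3$, the polynomial is the first example of [11, §5] with one coefficient changed.

For a longer row, replace $x_2$ by the sum of the remaining variables. The induced map on $x_1$ and the value of $\chi_1$ do not change, so the same eigenvalue occurs. For several rows, multiply such polynomials together; then $T$ acts on each row separately. Thus (3.5) is attained with $\kappa_r=\sqrt{c_r}-\sqrt{b_r}$, for all row sizes and all degree ranges with $1\le b_r\le c_r-2$.

Next let the first row be $x_1,x_2,x_3$. Let $Q_0,Q_1,Q_2$ be row homogeneous polynomials in the other rows, with positive coefficients and the same row degrees. Then

$$P=x_3^2Q_0+x_1x_2x_3Q_1+x_1^2x_2^2Q_2$$

has terms of degrees $2$, $3$ and $4$ in the first row. That row is linear with direction $(1,1,-1)$. By Theorem 10, $J$ is everywhere diagonalizable with nonnegative eigenvalues.

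Finally, take one row, and let $P$ be weighted homogeneous with positive weights and $\dim V(P)=n$. An example is $x_1^6+x_2^3+x_3^2+x_1x_2x_3$. The space $V(P)$ contains no positive vector, so Theorem 12 shows that $\det J>0$ and that $T$ is injective. If there are at least three variables and the weights are not all equal, Theorem 11 shows that some polynomial with the same space nevertheless has nonreal eigenvalues.
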